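# OR versus XOR observation of binary sparse signals with the same measurement matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary sensor may report either the OR or the XOR of the signal entries in its field of view. We ask how much better OR can be when the measurement matrix is the same. We consider i.i.d. Bernoulli signals of density at most 1/2, independent bit flips of probability $\eta<1/2$, and matrices in which two columns share at most $n_s$ ones. The supremum of the ratio of the two mutual informations is shown to be $\ell+O(\sqrt{\ell\log 2\ell})$, where $\ell=\log_2(2+n_s(1-2\eta)^2)$. In particular, one absolute constant bounds the ratio for all matrices of girth at least six, whatever their size and weights. Recovery follows a different law. In the noiseless case, if OR reveals almost all of the entropy of the signal, then so does XOR once the density is divided by a factor $T\ge2$ with $n_s(\log T)/T\to0$. For fixed $\gamma>0$, a factor $n_s^{1-\gamma}$ does not always suffice.

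*Keywords:* Binary sparse signal recovery; Logic observation; Group testing; LDPC matrix; Mutual information

## 1. Introduction

Sparse binary signals are observed through binary measurements in target tracking, medical screening and channel coding. Two logic operators are in common use. The OR operator leads to group testing [3], and the XOR operator leads to syndrome decoding [4]. In a binary sensor network [2], the fields of view fix the measurement matrix, and either operator can be used with that matrix.

Hu, Wen, Lai, Wong and Shen [1] studied both operators on one class of Low-Density Parity-Check (LDPC) matrices. Each column has $n_c$ ones, and two columns share at most $n_s$ ones. Their matching pursuit algorithms recover $k$-sparse signals from XOR observations if $n_c>(2k-1)n_s$, and from OR observations if $n_c>kn_s$, which is the condition of Kautz and Singleton [5]. These guarantees favor OR by a factor of about two. This raises a question about the observations themselves: *on a fixed matrix, how much better than XOR can OR be?*

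If every sparse signal must be recovered, a factor of about two in sparsity is the elementary answer (Example 2.1). For the random signals and noise assumed by the Bayesian algorithms of [1], the advantage of OR turns out to be unbounded, but controlled by the parameter $n_s$.

We briefly review the closest work. Mutual information governs the performance of random group testing designs [6], and entropy bounds for correlated OR outcomes are given in [7]. The OR and XOR maps of one matrix have been compared in circuit complexity [8]. We know of no earlier comparison of their information for arbitrary matrices, although two standard arguments apply in the noiseless case with $m$ rows. First, the set of rows with outcome zero is determined by a basis of it, so there are at most $(m+1)^{\operatorname{rank}A}$ OR outcomes, where the rank is over $F_2$. Second, the random parities of Razborov [9] and Smolensky [10] compute all $m$ outcomes from $O(\log m)$ XOR observations of random parts of the signal. Both arguments lose a factor $\log m$, which is unbounded even when $n_s=1$.

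This paper makes three contributions.

- For i.i.d. Bernoulli signals of density at most 1/2 and independent symmetric noise, we bound the information ratio in terms of $n_s$ and the noise level alone. At any fixed noise level below 1/2, the bound is $(1+o(1))\log_2n_s$ as $n_s\to\infty$ (Theorem 4.1).
- For the same signals without noise, we show that XOR reveals almost as large a fraction of the entropy as OR, once the density is divided by a large multiple of $n_s\log(2n_s)$ (Theorem 4.2). Corollary 4.1 gives a version for bit errors.
- We construct matrices showing that the leading constant in the first result and the exponent of $n_s$ in the second are optimal (Theorems 5.1 and 5.2).

These results concern information and optimal decoders. No running time is claimed.

Section 2 sets up the models. Section 3 gives the two algorithms on which the proofs rest, and Section 4 analyzes them. Section 5 presents the extremal examples, and Section 6 concludes.

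## 2. Framework and basic notations

Let $A\in\{0,1\}^{m\times n}$. Write $L_i$ for the support of row $i$, $M_j$ for the support of column $j$, and $A_K$ for the submatrix with column set $K$. As in [1], $A\otimes x=Ax\bmod2$, and $A\odot x$ is the componentwise indicator of $Ax\ge1$. The two models are

$$y=(A\otimes x)\oplus v,\tag{1}$$

$$y=(A\odot x)\oplus v.\tag{2}$$

A *signal of density $p$* has i.i.d. Bernoulli($p$) entries, always with $0<p\le1/2$. The noise $v$ is independent of $x$ and has i.i.d. Bernoulli($\eta$) entries, with $0\le\eta<1/2$.

Entropies are in nats, $h$ is the binary entropy function, and $|x|$ is the Hamming weight. The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

### 2.1. Information and recovery

Let $I_\otimes(A,p)$ and $I_\odot(A,p)$ be the values of $I(x;y)$ in models (1) and (2).

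**Definition 2.1.** Let $n_s\ge1$ be an integer. The matrix $A$ has *overlap at most $n_s$* if $|M_j\cap M_l|\le n_s$ for all $j\ne l$. Let $\rho(n_s,\eta)$ be the supremum of $I_\odot(A,p)/I_\otimes(A,p)$ over all nonzero such matrices, of any size, and all densities $p$. Put

$$\varepsilon=1-2\eta,\qquad\Lambda=2+n_s\varepsilon^2,\qquad\ell=\log_2\Lambda.$$

Overlap at most one is equivalent to girth at least six. No condition is placed on row or column weights.

**Definition 2.2.** For $\eta=0$, the *residual uncertainties* are

$$R_\otimes(A,p)=\frac{H(x\mid A\otimes x)}{nh(p)},\qquad R_\odot(A,p)=\frac{H(x\mid A\odot x)}{nh(p)}.$$

The *relative error* of an estimate $\hat x$ is $E|\hat x\oplus x|/(np)$.

In either model, a decoder with relative error at most $\xi\le1$ gives $H(x\mid y)\le H(x\oplus\hat x)\le nh(\xi p)$. The corresponding residual uncertainty therefore satisfies

$$R\le h(\xi p)/h(p)\le3\xi\ln(e/\xi).\tag{3}$$

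**Example 2.1.** (i) The reverse ratio $I_\otimes/I_\odot$ is unbounded even for $n_s=1$. Take a single all-one row, $p=1/2$ and $n\to\infty$.

(ii) Suppose that $A\odot x$ distinguishes all signals of weight at most $k$. Deleting a column from a nonempty set of columns with sum zero modulo 2 does not change their OR. Hence such a set has more than $k$ columns, and $A\otimes x$ distinguishes all signals of weight at most $k/2$.

The factor two is asymptotically attained when the columns are the vertices and the rows are the edges of the complete graph on $N$ vertices. There OR distinguishes all signals of weight at most $N-2$, while the $N$ columns sum to zero.

**Lemma 2.1.**

(i) *If $q\le p$, then $I_\otimes(A,q)\le I_\otimes(A,p)$.*

(ii) *In model (1), $I_\otimes(A,p)\ge\sum_jI(x_j;y)$. If $A'$ is $A$ without column $j$, then $I_\otimes(A,p)=I(x_j;y)+I_\otimes(A',p)$.*

(iii) *If $J,K$ partition the columns, then $I_\odot(A,p)\le|J|h(p)+I_\odot(A_K,p)$.*

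**Proof.** A signal of density $p$ is the sum modulo 2 of a signal of density $q$ and an independent vector. Adding an independent vector cannot decrease $H(y)$, and $I(x;y)=H(y)-H(v)$. This proves (i).

Part (ii) follows from independence of the $x_j$, the chain rule and linearity.

For (iii), fix $x_J$. The observation can then be simulated from that of $A_K$, by replacing each row covered by $x_J$ with a fresh noisy copy of 1. Hence $I(x_K;y\mid x_J)\le I_\odot(A_K,p)$. □

### 2.2. Auxiliary inequalities

The overlap enters through Finner's generalization of Hölder's inequality. Related tail bounds appear in [12].

**Lemma 2.2** (Finner [11]). *Let $f_1,\dots,f_r$ be nonnegative functions of independent random variables, and let each variable occur in at most $\lambda$ of them. Then $E\prod_if_i\le\prod_i(Ef_i^\lambda)^{1/\lambda}$.*

Define $g(\pi)=h(\eta+\varepsilon\pi)-h(\eta)$ for $0\le\pi\le1/2$, and $g(\pi)=g(1/2)$ for larger $\pi$. This function is concave, nondecreasing and subadditive. For $\eta>0$ put

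$$\Gamma=g'(0)=\varepsilon\ln\frac{1-\eta}{\eta}=2\varepsilon\operatorname{artanh}\varepsilon,$$

so that $g(\pi)\le\Gamma\pi$.

Suppose that a bit $o$ is estimated by a function $\hat o$ of some data $U$, and that $v_i$ is independent of $(o,U)$. Then

$$H(o\oplus v_i\mid U)-h(\eta)\le H(o\oplus\hat o\oplus v_i)-h(\eta)\le g(P[\hat o\ne o]).\tag{4}$$

We also use the decreasing function

$$B(u)=-\tfrac12\ln\left(1-\varepsilon^2e^{-4u}\right),\qquad u>0.$$

**Lemma 2.3.**

(i) *For $0<\pi\le1$, we have $g(\pi)\le C\varepsilon^2\pi\ln\frac e{\pi+\eta}$.*

(ii) *For $u>0$, we have $B(u)\ge\frac12\varepsilon^2e^{-4u}$. For $0<u\le1$, also $B(u)\ge c\varepsilon^2\ln\frac e{u+\eta}$.*

(iii) *For $0<\beta\le1$, $0<\delta\le1/8$ and $\nu>0$,*

$$g\left(\min\{\beta\nu,\beta,e^{-\nu}\}\right)\le C\beta^{1-4\delta}\ln(e/\beta)\,\nu B(\delta\nu).$$

**Proof.** (i) The logarithm on the right is at least $1/2$. If $\eta\ge1/4$, use $\Gamma\le3\varepsilon^2$. If $\eta<1/4$, then $\varepsilon^2>1/4$, and the claim follows from $g(\pi)\le\pi\min\{\ln(e/\pi),\ln(1/\eta)\}$.

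(ii) The first bound follows from $-\ln(1-z)\ge z$. It implies the second when $u+\eta\ge1/20$. Otherwise use $1-\varepsilon^2e^{-4u}\le4(\eta+u)$.

(iii) Let $\nu\le1$. Since $\beta\nu+\eta\ge\beta(\nu+\eta)$, parts (i) and (ii) give

$$g(\beta\nu)\le C\beta\ln(e/\beta)\,\nu\varepsilon^2\ln\frac e{\nu+\eta}\le C\beta\ln(e/\beta)\,\nu B(\nu),$$

which suffices. Now let $\nu>1$. Then $\min\{\beta,e^{-\nu}\}\le\pi:=\beta^{1-4\delta}e^{-4\delta\nu}$ and $\ln(e/\pi)\le2\nu\ln(e/\beta)$. Apply (i) and the first bound in (ii). □

## 3. The proposed algorithms

The two algorithms below are used to account for information. The first explains most OR outcomes by a few XOR observations. The second splits the columns so that the remaining outcomes can be charged to XOR information as well.

### 3.1. Simulation algorithm

This is the random parity method of [9,10], with a threshold added to withstand noise.

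**Algorithm S for model (2)**

Task: estimate $o=A\odot x$, given an integer $t\ge1$ and $0<\delta\le1/8$.

1. *Initialization.* Draw independent uniform masks $z^1,\dots,z^t\in\{0,1\}^n$. Put $w^s=A\otimes(x\wedge z^s)$.
2. *Main iteration.* For each $s$, observe $\tilde w^s=w^s\oplus v^s$ with fresh noise. Compute the bitwise maximum a posteriori (MAP) estimate $\hat w^s$ of $w^s$ from $\tilde w^s$ alone.
3. *Output.* Set $\hat o_i=1$ if $\sum_s\hat w_i^s>\delta t$, and $\hat o_i=0$ otherwise.

### 3.2. Peeling algorithm

Let $A$ have overlap at most $n_s$. Fix a density $q<1/2$, and define $\varphi$ by $e^{-2\varphi}=1-2q$. The parity of $d$ signal entries, written as a sign, has mean $e^{-2\varphi d}$ [4]. For a column set $K$ and $j\in K$, put

$$d_i=|L_i\cap K|,\qquad b_j(K)=\frac1{2\Lambda}\sum_{i\in M_j}B(\varphi d_i).\tag{5}$$

The score $b_j(K)$ measures how well $x_j$ can be read from its own rows when the entries outside $K$ are known.

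**Algorithm P for model (1)**

Task: remove the columns that can be read successively at density $q$.

1. *Initialization.* Set $J=\emptyset$ and $K=\{1,\dots,n\}$.
2. *Main iteration.* While some $j\in K$ has $b_j(K)\ge2\ln(1/q)$, move it to $J$ and recompute (5).
3. *Output.* The sets $J,K$, the final weights $d_i$, and $W=\sum_{i:d_i>0}d_iB(\varphi d_i)$.

## 4. Analysis and discussions

### 4.1. Analysis of Algorithm S

We first bound the estimation errors in terms of information, uniformly in the noise level.

**Lemma 4.1.** *Let $\eta>0$, let $w$ be a random binary vector independent of $v$, and let $\hat w$ be its bitwise MAP estimate from $\tilde w=w\oplus v$. Then $\Gamma\,E|\hat w\oplus w|\le4I(w;\tilde w)$.*

**Proof.** Let $\pi_i$ be the smaller of the two posterior probabilities of $w_i$, given all entries of $\tilde w$ except the $i$th. By the chain rule,

$$I(w;\tilde w)=\sum_i\left[H(\tilde w_i\mid\tilde w_1,\dots,\tilde w_{i-1})-h(\eta)\right]\ge\sum_iEg(\pi_i).$$

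Given those other entries, one may guess either the more probable value of $w_i$ or the value $\tilde w_i$. Hence $P[\hat w_i\ne w_i]\le E\min\{\pi_i,\eta\}$. Concavity and monotonicity give $g(\pi)\ge\min\{\pi,\eta\}\,g(\eta)/\eta$.

It remains to show that $g(\eta)\ge\eta\Gamma/4$. We have $g'(\pi)=2\varepsilon\operatorname{artanh}(\varepsilon(1-2\pi))$ and

$$\tanh\left(\tfrac12\operatorname{artanh}\varepsilon\right)=\frac{\varepsilon}{1+2\sqrt{\eta(1-\eta)}}\le\frac\varepsilon{1+2\eta}\le\varepsilon(1-\eta).$$

Thus $g'\ge\Gamma/2$ on $[0,\eta/2]$, as required. □

**Lemma 4.2.** *Let $t\ge1$, $0<\delta\le1/8$, $\theta=-\ln(1-p)$, $\nu_i=\theta|L_i|$ and $\beta=P[\mathrm{Bin}(t,1/2)\le2\delta t]$. For every binary matrix $A$,*

$$I_\odot(A,p)\le\left(t+\frac4\delta\right)I_\otimes(A,p)+\sum_ig\left(\min\{\beta\nu_i,\beta,e^{-\nu_i}\}\right).\tag{6}$$

**Proof.** Run Algorithm S, and put $U=(\tilde w^1,\dots,\tilde w^t)$. These vectors are independent given $x$, and each $x\wedge z^s$ has density $p/2$. Therefore

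$$I(x;U)\le tI_\otimes(A,p/2)\le tI_\otimes(A,p).$$

Let $y=o\oplus v$ with fresh noise. Then

$$I(x;y)\le I(x;U)+\sum_i\left[H(y_i\mid U)-h(\eta)\right].\tag{7}$$

Let $F_i$ be the event that $\hat w_i^s\ne w_i^s$ for more than $\delta t$ values of $s$. If $o_i=0$, all $w_i^s$ vanish. Given any $x$ with $o_i=1$, they are independent uniform bits. Outside $F_i$, an error $\hat o_i\ne o_i$ thus requires $o_i=1$ and $\sum_sw_i^s\le2\delta t$. Since $P[o_i=0]=e^{-\nu_i}$,

$$P[\hat o_i\ne o_i]\le P[F_i]+\beta\min\{\nu_i,1\}.$$

Apply (4) with the estimate $\hat o_i$, and again with the constant estimate 1. By subadditivity of $g$, the $i$th term of the sum in (7) is at most

$$g(P[F_i])+g\left(\min\{\beta\nu_i,\beta,e^{-\nu_i}\}\right).$$

If $\eta=0$, then $P[F_i]=0$. Otherwise Markov's inequality and Lemma 4.1 give

$$\sum_ig(P[F_i])\le\frac\Gamma{\delta t}\sum_sE|\hat w^s\oplus w^s|\le\frac4\delta I_\otimes(A,p).\qquad\square$$

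### 4.2. Analysis of Algorithm P

Throughout this subsection, $A$ has overlap at most $n_s$. The next proof uses a weighted vote of the rows of one column, as in threshold decoding [16].

**Lemma 4.3.** *Let $K$ be any column set, and let $y$ be the observation in model (1) for $A_K$ at density $q$. For $j\in K$ and $b=b_j(K)$,*

$$I(x_j;y)\ge\frac q{40}\min\{b,\ln(1/q)\},\qquad H(x_j\mid y)\le2\sqrt q\,e^{-b}.$$

**Proof.** It suffices to use the rows in $M_j$. Let $P_0,P_1$ be their joint laws given $x_j=0,1$, and put $Z=\sum\sqrt{P_0P_1}$. We first prove that

$$Z\le e^{-b}.\tag{8}$$

Let $\chi_i=\prod_{l\in L_i\cap K,\,l\ne j}(-1)^{x_l}$ and $\sigma_i=(-1)^{v_i}\chi_i$. Then

$$E\sigma_i=\varepsilon E\chi_i\ge a_i:=\varepsilon e^{-2\varphi d_i}.$$

For $\alpha_i\ge0$, put $f(y)=\exp(-\sum_{i\in M_j}\alpha_i(-1)^{y_i})$. The Cauchy–Schwarz inequality gives

$$Z\le\sqrt{E_{P_0}f\cdot E_{P_1}(1/f)}=E\prod_{i\in M_j}e^{-\alpha_i\sigma_i}.$$

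Each independent variable $x_l$ or $v_i$ occurs in at most $n_s$ factors.

Suppose first that $\varepsilon^2>1/2$. Choose $\alpha_i$ with $\tanh(n_s\alpha_i)=a_i$. Then

$$Ee^{-n_s\alpha_i\sigma_i}=\frac{1-a_iE\sigma_i}{\sqrt{1-a_i^2}}\le\sqrt{1-a_i^2}=e^{-B(\varphi d_i)}.$$

Lemma 2.2 and $n_s\le2\Lambda$ prove (8).

Suppose next that $\varepsilon^2\le1/2$. Choose $\tanh\alpha_i=\tau_i:=a_i/\Lambda\le1/2$, and average over the noise first:

$$E_{v_i}e^{-\alpha_i\sigma_i}=\frac{1-\varepsilon\tau_i\chi_i}{\sqrt{1-\tau_i^2}}\le e^{\tau_i^2-\varepsilon\tau_i\chi_i}.$$

Now apply Lemma 2.2 and Hoeffding's bound $Ee^{-u\chi_i}\le e^{-uE\chi_i+u^2/2}$. This gives

$$\ln Z\le\sum_{i\in M_j}\left[-a_i\tau_i+\tau_i^2\left(1+\frac{n_s\varepsilon^2}2\right)\right]=-\sum_{i\in M_j}\frac{a_i^2}{2\Lambda}.$$

Here $a_i^2\le1/2$, so $B(\varphi d_i)\le a_i^2$, and (8) follows again.

Apply $h(z)\le2\sqrt{z(1-z)}$ to the posterior of $x_j$. This yields $H(x_j\mid y)\le2\sqrt q\,Z$, which is the second assertion.

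For the first assertion, put $P=(1-q)P_0+qP_1$, $Z'=\sum\sqrt{P_1P}$ and $\mu=\min\{b,\ln(1/q)\}$. Jensen's inequality gives

$$I(x_j;y)\ge qD(P_1\|P)\ge-2q\ln Z'.$$

If $\mu\ge4$, then $Z'\le Z+\sqrt q\le2e^{-\mu/2}$, so $-2\ln Z'\ge\mu/2$. If $\mu<4$, use

$$\left|\sqrt{P_1}-\sqrt P\right|=\frac{(1-q)|P_1-P_0|}{\sqrt{P_1}+\sqrt P}\ge\frac14\left|\sqrt{P_1}-\sqrt{P_0}\right|.$$

Squaring and summing gives $1-Z'\ge(1-Z)/16$. Hence $-2\ln Z'\ge(1-e^{-\mu})/8\ge\mu/40$. □

**Lemma 4.4.** *The output of Algorithm P satisfies*

$$|J|\,q\ln(1/q)+\frac{qW}{4\Lambda}\le40I_\otimes(A,q),\tag{9}$$

$$W\le4\Lambda n\ln(1/q).\tag{10}$$

*If $\eta=0$ and $x$ has density $q$, then also*

$$H(x\mid A\otimes x)\le2nq^{5/2}+H(x_K\mid A_K\otimes x_K).\tag{11}$$

**Proof.** By Lemmas 2.1(ii) and 4.3, each removal decreases the information by at least $q\ln(1/q)/40$. It decreases the conditional entropy of the signal by $H(x_j\mid y)\le2q^{5/2}$, where $y$ is the observation for the current column set. The latter fact proves (11).

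At termination, $b_j(K)<2\ln(1/q)$ for every $j\in K$, and $\sum_{j\in K}b_j(K)=W/(2\Lambda)$. This proves (10). The same two lemmas give

$$I_\otimes(A_K,q)\ge\sum_{j\in K}\frac{q\,b_j(K)}{80}=\frac{qW}{160\Lambda}.$$

Adding the contributions of the removed columns proves (9). □

### 4.3. Comparison of information

The sum in (6) can grow with the number of rows. After peeling, however, it is controlled by $W$, and hence by the XOR information.

**Theorem 4.1.** *Let $A$ be any binary matrix with overlap at most $n_s$. For all $0<p\le1/2$ and $0\le\eta<1/2$,*

$$I_\odot(A,p)\le\left(\ell+C\sqrt{\ell\log_2(2\ell)}\right)I_\otimes(A,p),\qquad\ell=\log_2\left(2+n_s(1-2\eta)^2\right).$$

**Proof.** Write $I=I_\otimes(A,p)$ and $\theta=-\ln(1-p)$, so that $p\le\theta\le2p$. Let $0<\delta\le1/8$. Run Algorithm P with $\varphi=\delta\theta$, that is, with $q=(1-e^{-2\delta\theta})/2$. Then

$$\delta\theta/2\le q\le\delta\theta\le p/4.$$

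In particular $I_\otimes(A,q)\le I$. Also $h(p)\le3p\ln(1/p)\le(6/\delta)q\ln(1/q)$. Thus (9) gives

$$|J|h(p)\le\frac{240}\delta I,\qquad\theta W\le\frac{320\Lambda}\delta I.$$

Apply Lemma 4.2 to $A_K$, for which $\nu_i=\theta d_i$ and $\delta\nu_i=\varphi d_i$. By Lemma 2.3(iii), the sum in (6) is at most $C\beta^{1-4\delta}\ln(e/\beta)\,\theta W$. Lemma 2.1 now yields

$$I_\odot(A,p)\le\left[t+\frac C\delta\left(1+\Lambda\beta^{1-4\delta}\ln(e/\beta)\right)\right]I.\tag{12}$$

It remains to choose $t$ and $\delta$. The binomial tail satisfies $2^{-t}\le\beta\le2^{-t}e^{th(2\delta)}$. Put

$$\kappa=(1-4\delta)\left(1-\frac{h(2\delta)}{\ln2}\right),\qquad t=\left\lceil\frac{\ell+\log_2(2\ell)}\kappa\right\rceil.$$

Then $\kappa>0.09$ and $1/\kappa=1+O(\delta\ln(1/\delta))$. Moreover,

$$\Lambda\beta^{1-4\delta}\ln(e/\beta)\le2^{\ell-\kappa t}(1+t)\le\frac{1+t}{2\ell}=O(1).$$

The bracket in (12) is therefore at most

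$$\ell+O\left(\ell\delta\ln(1/\delta)+\log_2(2\ell)+1/\delta\right).$$

Take $\delta=\frac18(\ell\log_2(2\ell))^{-1/2}$. □

**Remark 4.1.** For matrices of girth at least six, the theorem reads $I_\odot\le CI_\otimes$. The constant is independent of the size, the weights, the density and the noise level. For general overlap, the noiseless case gives a rank constraint on every group testing design:

$$\operatorname{rank}_{F_2}A\ge c\,H(A\odot x)/\ln(2n_s).$$

**Remark 4.2.** A large ratio also requires inefficient use of the sensors. Suppose that $I_\odot(A,p)\ge r\varepsilon^2m$ with $0<r\le1$. Take $\delta=1/8$ and $t=\lceil C\ln(2/r)\rceil$ in (6). By Lemma 2.3(i), the sum there is then at most $I_\odot(A,p)/2$. Hence $I_\odot\le C\ln(2/r)I_\otimes$, whatever the overlap.

### 4.4. Comparison of recoverable densities

In this subsection $\eta=0$. For an integer $T\ge2$, put $p_T=1-(1-p)^{1/T}$, so that $p/T\le p_T\le2p/T$.

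We first show that this thinning does not harm OR observation. The proof uses columns covered by other active columns, known as totally disguised items in group testing [14].

**Lemma 4.5.** *For every binary matrix $A$, we have $R_\odot(A,p_T)\le R_\odot(A,p)$.*

**Proof.** Put $q=p_T$ and $R=R_\odot(A,p)$. Let $X=(x^1,\dots,x^T)$ consist of independent signals of density $q$. Their componentwise OR, denoted by $x$, has density $p$. Put $Y=(A\odot x^s)_{s\le T}$ and $X_j=(x_j^s)_{s\le T}$.

Call $j$ *covered* if every row in $M_j$ contains some $l\ne j$ with $x_l=1$. This event is independent of $X_j$. Let $\pi_j$ be its probability. Writing $x_{-j}$ for the other entries, we have

$$Rnh(p)\ge\sum_jH(x_j\mid A\odot x,x_{-j})=h(p)\sum_j\pi_j.$$

If $j$ is not covered, then $x$ identifies a row on which $Y$ displays $X_j$. Therefore

$$H(X_j\mid x,Y)\le\pi_jH(X_j\mid x_j)=\pi_j\left(Th(q)-h(p)\right).$$

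Since $Y$ determines $A\odot x$,

$$H(X\mid Y)=H(x\mid Y)+H(X\mid x,Y)\le Rnh(p)+Rn\left(Th(q)-h(p)\right).$$

The left side equals $Tnh(q)R_\odot(A,q)$, which proves the claim. □

**Theorem 4.2.** *Let $A$ have overlap at most $n_s$, and let the observations be noiseless. For $0<p\le1/2$ and every integer $T\ge2$,*

$$R_\otimes(A,p_T)\le R_\odot(A,p)+C\,\frac{n_s\ln T}T.$$

**Proof.** Since $R_\otimes\le1$, we may assume $T\ge32$. Put $q=p_T\le1/T$ and $\theta=-\ln(1-p)$. Let $x$ and $x'$ have densities $p$ and $q$.

Run Algorithm P at density $q$, and discard the rows with $d_i=0$. Put $\nu_i=\theta d_i$ and $u_i=\varphi d_i$. We have

$$\frac\theta{2T}\le q\le\varphi\le2q\le\frac{2\theta}T,\qquad\text{so}\qquad\frac{\nu_i}{2T}\le u_i\le\frac{2\nu_i}T.$$

Since $\Lambda\le3n_s$, inequality (10) gives

$$\sum_iu_iB(u_i)=\varphi W\le24n_s\,nh(q).\tag{13}$$

Call row $i$ *heavy* if $\nu_i>4\ln T$, and *light* otherwise. Let $A'$ consist of the light rows of $A_K$.

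First, the heavy rows carry little OR information at density $p$. For such a row, $h(e^{-\nu_i})\le2\nu_ie^{-\nu_i}$, while Lemma 2.3(ii) gives

$$u_iB(u_i)\ge\frac{\nu_i}{4T}e^{-\nu_i/4}.$$

Thus $h(e^{-\nu_i})\le8T^{-2}u_iB(u_i)$. Lemma 2.1(iii) shows that $H(x_K\mid A_K\odot x_K)\le H(x\mid A\odot x)$. Using (13) and $h(q)\le h(p)$, we get

$$H(x_K\mid A'\odot x_K)\le nh(p)\left(R_\odot(A,p)+192n_sT^{-2}\right).$$

Lemma 4.5, applied to $A'$, then gives

$$H(x'_K\mid A'\odot x'_K)\le nh(q)\left(R_\odot(A,p)+192n_sT^{-2}\right).\tag{14}$$

Second, OR and XOR nearly agree on the light rows at density $q$. For such a row, $u_i\le8(\ln T)/T\le1$. The two outcomes can differ only if the row contains at least two active columns. This has probability at most $(qd_i)^2/2\le u_i^2/2$. By Lemma 2.3(ii),

$$h(u_i^2/2)\le u_i^2\ln(e/u_i)\le C\frac{\ln T}Tu_iB(u_i).$$

Summing and using (13), we obtain

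$$H(A'\odot x'_K\mid A'\otimes x'_K)\le C\frac{n_s\ln T}T\,nh(q).\tag{15}$$

The sum of the left sides of (14) and (15) bounds $H(x'_K\mid A_K\otimes x'_K)$. Finally apply (11), noting that $2nq^{5/2}\le2nh(q)/T$. □

A small conditional entropy does not by itself imply few bit errors. Halving the density once more gives this implication, by a form of the area argument of [13].

**Lemma 4.6.** *For $q\le1/8$, the bitwise MAP estimate of a signal of density $q$ from $A\otimes x$ makes at most $5nh(2q)R_\otimes(A,2q)$ errors in expectation.*

**Proof.** Raise the densities of the entries from $q$ to $2q$, one at a time. At step $j$, write

$$H(x\mid y)=H(x_j\mid y)+H(x_{-j}\mid y,x_j).$$

By linearity, the last term does not depend on the density $z$ of $x_j$.

Let $a$ be the $j$th column. The unordered pair $\{y,y\oplus a\}$ is independent of $x_j$. Given this pair, the channel from $x_j$ to $y$ is binary symmetric, with some crossover probability $S\le1/2$. If $a=0$, take $S=1/2$. With $z'=z+S(1-2z)$,

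$$H(x_j\mid y)=E\left[h(z)+h(S)-h(z')\right].$$

For $q\le z\le2q$, the derivative of the bracket with respect to $z$ is at least

$$h'(z)-h'(z')\ge\ln\frac{z'}z\ge\ln\left(1+\frac S{4q}\right)\ge\frac{\min\{S,q\}}{5q}.$$

So step $j$ increases $H(x\mid y)$ by at least $E\min\{S,q\}/5$.

The quantity $E\min\{S,q\}$ is the MAP error probability of this channel under the prior $q$. The channel is obtained by adding independent noise to the one in which all other entries have density $q$. Hence this quantity is at least the original error probability of bit $j$. Sum over $j$. □

**Corollary 4.1.** *Let $A$ have overlap at most $n_s$. Suppose that some decoder has relative error at most $\xi\le1$ on noiseless OR observations at density $p$. For $T\ge32$, the bitwise MAP decoder for noiseless XOR observations at density $q=p_T/2$ has relative error at most*

$$C\ln(1/q)\left(\xi\ln\frac e\xi+\frac{n_s\ln T}T\right).$$

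*This tends to zero as $n\to\infty$ if $\xi=\ln^{-2}n$, $T=\lceil n_s\ln^3n\rceil$ and $nq\ge1$.*

**Proof.** Combine (3), Theorem 4.2 and Lemma 4.6. For the last statement, use $T\le1/q\le n$. □

## 5. Extremal examples

### 5.1. The information ratio

The first example uses pools defined by a finite vector space, a familiar source of pooling designs [15]. Its XOR observation is a function of the sum of the active vectors and the parity of their number. Its OR observation determines their span.

**Theorem 5.1.** *There is an absolute constant $\ell_0$ with the following property. Whenever $n_s$ and $\eta$ satisfy $\ell\ge\ell_0$, there are a density $p$ and a matrix $A$ with constant column weight and overlap at most $n_s$ such that*

(i) *the signal can be recovered exactly in model (2) with probability $1-O(\ell^{-2})$;*

(ii) *$I_\odot(A,p)\ge\left(\ell-C\sqrt{\ell\log_2\ell}\right)I_\otimes(A,p)$.*

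*Consequently, for all $n_s\ge1$ and $0\le\eta<1/2$,*

$$\rho(n_s,\eta)=\ell+O\left(\sqrt{\ell\log_2(2\ell)}\right).\tag{16}$$

**Proof.** Let $s$ be the largest integer with $64\cdot2^ss^3\le n_s\varepsilon^2$. Then $s=\ell-O(\log\ell)$. Put

$$M=n_s+1,\qquad r=s^2,\qquad n=2^{r-2s},\qquad\Delta=2\sqrt{s\ln s},\qquad p=\frac{s-\Delta}n.$$

*Rows.* We choose $z_1,\dots,z_M\in F_2^r$ with the following property. For every subspace $V$ of dimension at most $s$ and every $u\notin V$, at least $M2^{-s-2}$ of the $z_i$ are orthogonal to $V$ but not to $u$.

For a fixed pair $(V,u)$, a uniform vector qualifies with probability at least $2^{-s-1}$. By Chernoff's bound, independent uniform $z_i$ fail for this pair with probability at most $\exp(-M2^{-s-4})\le e^{-4s^3}$. There are at most $2^{2s^3}$ pairs, so a suitable choice exists.

*Columns.* Sample $u_1,\dots,u_n$ without replacement from $F_2^r\setminus\{0\}$. Let $V(x)$ be the span of the $u_j$ with $x_j=1$. For a fixed $x$ with $|x|\le s$, the probability that $V(x)$ contains another $u_j$ is at most

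$$\frac{n2^s}{2^r-1-s}\le2^{1-s}.$$

Fix the $u_j$ so that, for random $x$, the event that $|x|\le s$ and $V(x)$ contains another $u_j$ has probability at most $2^{1-s}$.

For each $i$, give $A$ the two rows $(\langle z_i,u_j\rangle)_j$ and $(1\oplus\langle z_i,u_j\rangle)_j$. Every column has weight $M$. The row property with $V=\{0\}$ shows that the columns are distinct, so the overlap is at most $M-1=n_s$. The rank over $F_2$ is at most $r+1$. Hence

$$I_\otimes(A,p)\le(r+1)\ln2.\tag{17}$$

*Recovery.* The first row for $z_i$ has OR value zero exactly when $z_i$ is orthogonal to $V(x)$. Distinct subspaces of dimension at most $s$ therefore give patterns at Hamming distance at least $M2^{-s-2}$.

Choose the subspace of dimension at most $s$ whose pattern is nearest to the observation on these rows. Let $\hat x$ indicate the $u_j$ lying in it. If $|x|\le s$, the Bhattacharyya bound and a union bound show that the chosen subspace is wrong with probability at most

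$$2^{rs}(1-\varepsilon^2)^{M2^{-s-3}}\le2^{s^3}e^{-8s^3}.$$

By Chernoff's bounds, each of the events $|x|>s$ and $|x|<s-2\Delta$ has probability at most $s^{-2}$. For large $s$, the event

$$G=\{\hat x=x,\ |x|\ge s-2\Delta\}$$

thus has probability at least $1-3s^{-2}$. This proves (i).

Under the product of the marginal laws of $x$ and $\hat x$, the event $G$ has probability at most $p^{s-2\Delta}$. Also $\ln(1/p)\ge(r-3s)\ln2$. Data processing for relative entropy gives

$$I_\odot(A,p)\ge I(x;\hat x)\ge(1-3s^{-2})(s-2\Delta)(r-3s)\ln2-\ln2.$$

By (17), the ratio is at least $s-2\Delta-O(1)$, which proves (ii).

Together with Theorem 4.1, this gives (16) for $\ell\ge\ell_0$. For smaller $\ell$, the lower bound holds after enlarging the constant. □

**Remark 5.1.** For fixed $\eta$ and large $n_s$, these matrices satisfy $n_s<n_c<m<n$. They are therefore underdetermined LDPC matrices in the sense of [1, Definition 2.2].

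### 5.2. The density ratio

Theorem 4.1 might suggest that thinning by a power of $\log n_s$ suffices in Theorem 4.2. The next example rules out even a fixed power of $n_s$ below the first. It has slightly more rows than columns.

**Theorem 5.2.** *For each $N\ge5$, there are a matrix $A$ with constant column weight, $n=\binom N2$ columns and overlap $n_s=N-1$, and a density $p$, with the following properties in the noiseless case.*

(i) *Some OR decoder has relative error at most $\ln^{-2}n$. In particular, $R_\odot(A,p)\to0$ as $N\to\infty$.*

(ii) *For fixed $0<\gamma<1$ and $q=p/n_s^{1-\gamma+o(1)}$,*

$$R_\otimes(A,q)\ge\frac\gamma{2-\gamma}-o(1).$$

*In particular, no XOR decoder has vanishing relative error at density $q$.*

**Proof.** The columns are the edges of the complete graph on $N$ vertices. For each vertex, take a row containing the edges at that vertex. For each pair of vertices, take a row containing the edges with exactly one endpoint in the pair. Every column has weight $2N-2$. Adjacent edges share $N-1$ rows, and disjoint edges share four. Put $p=1/(2N\ln^2n)$.

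Declare the edge $ab$ active if the rows of $a$ and $b$ have OR value 1 and the row of $\{a,b\}$ has OR value 0. This finds exactly the active edges that meet no other active edge. The relative error is at most $2Np$, and (3) completes the proof of (i).

Each pair row is the sum modulo 2 of two vertex rows. Since $q=N^{\gamma-2+o(1)}$, a signal $x$ of density $q$ satisfies

$$H(A\otimes x)\le Nh(Nq)=(1-\gamma+o(1))N^2q\ln N,$$

whereas

$$H(x)=\tfrac12(2-\gamma+o(1))N^2q\ln N.$$

Dividing gives the bound in (ii). The last assertion follows from (3). □

## 6. Conclusion

The advantage of OR over XOR on a common matrix depends on what is required. For recovery of all sparse signals, it is at most about two in sparsity. For information about a Bernoulli signal, its supremum is asymptotically $\log_2(2+n_s(1-2\eta)^2)$ as this quantity grows. For noiseless recovery of almost all of the entropy of such a signal, it can be a factor $n_s^{1+o(1)}$ in density, and no larger power of $n_s$. The two upper bounds for random signals do not involve the size of the matrix or its weights.

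Several questions remain open. We have not determined the best constant for matrices of girth six, or whether the factor $\ln T$ in Theorem 4.2 is needed. It would also be useful to have a noisy counterpart of that theorem and an efficient decoder in Corollary 4.1.
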